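# Optimal Stopping under Partial Observation: A Short Proof of the α-Function Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Zhou's characterization of the value function in finite-horizon optimal stopping under partial observation. The value function is the upper envelope of linear functions of the belief state, and these functions satisfy a backward recursion. We assume only a Borel transition density and nonnegative Borel rewards. The proof propagates one inequality between two beliefs, using nothing beyond Tonelli's theorem. It also shows that the envelope is attained, and it constructs the maximizers in the recursion, measurably and for almost every observation. The original statement adds that the set of linear functions is uncountable when at least two steps remain. Read as a count of distinct functions, this is false for some models, so we prove a sufficient condition and give an example satisfying it.

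## I. Introduction

In optimal stopping under partial observation (OSPO), the reward depends on a hidden state, and the decision to stop must be based on noisy measurements. Machine replacement and the exercise of options under stochastic volatility are typical examples. OSPO is a special partially observable Markov decision process (POMDP). For finite POMDPs, Smallwood and Sondik [9] proved that the finite-horizon value function is a maximum of finitely many linear functions of the belief. Porta et al. [8] developed the theory for continuous spaces. Building on Hauskrecht [2], Zhou [10, Theorem 1] stated the representation and its recursion for OSPO with continuous states and observations, and derived near-value iteration (NVI) from it.

We know of three routes to such representations.

- **Induction on the envelope** [9, 10]. The supremum is inserted into the dynamic programming equation and moved outside the sum or integral over observations. With continuous observations, this requires a maximizer in a possibly uncountable set, chosen measurably in the observation. The proof in [10] takes both existence and measurability for granted.
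- **Linearity of the value of a fixed policy** (see [4]). Once the dynamic programming value has been identified with the optimum over policies, this immediately gives an envelope over all policy values. The recursion through maximizers needs more, for example optimal policies that depend measurably on the belief and a decomposition at the first step.
- **Convex duality** [6]. This uses lower semicontinuity and a separation theorem, and produces a different set of linear functions.

The proof given here keeps backward induction but changes the statement being propagated. We attach one explicit function to each belief and show that *acting on a wrong belief is no better than acting on the right one*. This statement contains no supremum, and its inductive step is the single line (12). The representation, the recursion and the maximizers are all read off from it. There is no interchange of supremum and integral, no selection theorem, no class of policies, and no separate computation at time $T-1$.

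The ingredients are classical. Computing one linear function for a given belief is Sondik's idea [9], and is the basis of point-based algorithms [7, 8]. The cancellation of the Bayes normalizer is standard [5, 9, 10]. Our inequality is the defining property of a proper scoring rule [3], and scoring a belief by the payoff of its optimal decision is the construction studied in [1]. Our contribution is to use this inequality as the induction hypothesis, which removes the selection problem.

We also recover the bounds on NVI in [10, Proposition 1]. The convergence of the stochastic mesh implementation [10, Theorem 2] is a separate question and is not treated here.

## II. Optimal Stopping under Partial Observation

Let $(X_k,Y_k)$, $k=0,\dots,T$, be a Markov process on $\mathcal X\times\mathcal Y$, where $\mathcal X$ and $\mathcal Y$ are Borel subsets of Euclidean spaces. It has a Borel transition density $p(x',y'|x,y)$, and only $Y_k$ is observed. Stopping at time $k$ pays $g_k(X_k,Y_k)$, where $g_k\ge0$ is Borel. All integrals take values in $[0,\infty]$, with $0\cdot\infty=0$, so no integrability assumption is needed.

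A *belief* is a Borel probability density $b$ on $\mathcal X$. For a Borel function $\alpha\ge0$ on $\mathcal X\times\mathcal Y$, write

$$\langle b,\alpha\rangle_y=\int_{\mathcal X}b(x)\alpha(x,y)\,dx,\qquad 
P\alpha(x,y)=\int_{\mathcal Y}\int_{\mathcal X}\alpha(x',y')\,p(x',y'|x,y)\,dx'dy'.$$

Given $(b,y)$, the joint density of the next state and observation, and the density of the next observation, are

$$m(x',y'|b,y)=\int_{\mathcal X}p(x',y'|x,y)b(x)\,dx,\qquad q(y'|b,y)=\int_{\mathcal X}m(x',y'|b,y)\,dx'.$$

The updated belief is

$$b'=\phi(b,y,y')=\frac{m(\cdot,y'|b,y)}{q(y'|b,y)} \tag{1}$$

when $0<q(y'|b,y)<\infty$. Otherwise we set $b'=b$. For a second belief $\beta$ we likewise write $\beta'=\phi(\beta,y,y')$.

Whenever $q(y'|b,y)<\infty$, we have

$$\int_{\mathcal X}\alpha(x',y')\,m(x',y'|b,y)\,dx'=\langle b',\alpha\rangle_{y'}\,q(y'|b,y). \tag{2}$$

This follows from (1) if $q>0$, and both sides vanish if $q=0$. Since $q$ integrates to one, it is finite for almost every $y'$. Integrating (2) in $y'$ and applying Tonelli's theorem therefore gives

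$$\langle b,P\alpha\rangle_y=\int_{\mathcal Y}\langle b',\alpha\rangle_{y'}\,q(y'|b,y)\,dy'. \tag{3}$$

As in [10], the value function $V_k$ and the continuation value $C_k$ are given by the dynamic programming recursion, with $V_T(b,y)=\langle b,g_T\rangle_y$ and

$$C_k(b,y)=\int_{\mathcal Y}V_{k+1}(b',y')\,q(y'|b,y)\,dy',\qquad 
V_k(b,y)=\max\{\langle b,g_k\rangle_y,\;C_k(b,y)\}. \tag{4}$$

The measurability of this integrand will come out of the proof.

## III. Characterization of Value Function

The following is the representation and recursion of [10, Theorem 1], with the suprema shown to be maxima. It is proved in the Appendix. The size of $\Gamma_k$ is discussed in Section V.

**Theorem 1.** *In the setting of Section II, there are sets $\Gamma_k$ of nonnegative Borel functions, with $\Gamma_T=\{g_T\}$ and $\Gamma_{T-1}=\{g_{T-1},Pg_T\}$, such that*

$$V_k(b,y)=\max_{\alpha\in\Gamma_k}\int_{\mathcal X}b(x)\alpha(x,y)\,dx\qquad\text{for all }k\le T,\ b,\ y. \tag{5}$$

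*For $k<T$ they satisfy the recursion $\Gamma_k=\{g_k\}\cup\{c_k^b: b\text{ a belief}\}$, where*

$$c_k^b(x,y)=\int_{\mathcal Y}\int_{\mathcal X}\alpha^{*(y')}(x',y')\,p(x',y'|x,y)\,dx'dy'. \tag{6}$$

*Here $\alpha^{*(y')}\in\Gamma_{k+1}$ depends on $(b,y,y')$, the function $\alpha^{*(y')}(x',y')$ is Borel in $(y,x',y')$, and*

$$\alpha^{*(y')}\in\arg\max_{\alpha\in\Gamma_{k+1}}\int_{\mathcal X}\alpha(x',y')\,m(x',y'|b,y)\,dx' \tag{7}$$

*whenever $q(y'|b,y)<\infty$, hence for almost every $y'$. Any other Borel choice of maximizers in this recursion also yields (5).*

The excluded values of $y'$ form a null set and do not affect (6). Since a maximum of linear functions is convex, we obtain the following.

**Corollary 1.** *For each $k$ and $y$, the function $b\mapsto V_k(b,y)$ is convex.*

The functions in Theorem 1 are explicit. Set $a_T^b=g_T$, and for $k=T-1,\dots,0$ set

$$c_k^b(x,y)=\int_{\mathcal Y}\int_{\mathcal X}a_{k+1}^{b'}(x',y')\,p(x',y'|x,y)\,dx'dy', \tag{8}$$

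$$a_k^b(x,y)=\begin{cases}g_k(x,y)&\text{if }\langle b,g_k\rangle_y\ge\langle b,c_k^b\rangle_y,\\[2pt] c_k^b(x,y)&\text{otherwise.}\end{cases} \tag{9}$$

One may think of $a_k^b(x,y)$ as the expected reward of an observer who acts on the belief $b$ when the true state is $x$. Then $c_k^b(x,y)$ is the expected reward when that observer must continue for at least one step. The only optimization in the construction is the comparison of two numbers in (9).

## IV. Near-Value Iteration

We now derive the bounds on NVI from Theorem 1. The argument is that of [2, 10], in our notation.

Put $Q_{y'}\alpha(x,y)=\int_{\mathcal X}\alpha(x',y')p(x',y'|x,y)\,dx'$, so that $P\alpha=\int_{\mathcal Y}Q_{y'}\alpha\,dy'$. For a set $G$ of nonnegative Borel functions, define

$$L_kG=\{g_k\}\cup\{P\alpha:\alpha\in G\},\quad 
N_kG=\Big\{g_k,\ \sup_{\alpha\in G}P\alpha\Big\},\quad 
U_kG=\Big\{g_k,\ \int_{\mathcal Y}\sup_{\alpha\in G}Q_{y'}\alpha\,dy'\Big\}.$$

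These are the unobservable MDP update, the NVI update and the fast informed bound update. In the *one-step* version, each is applied to $\Gamma_{k+1}$, and integrals of nonmeasurable functions are read as upper integrals. In the *iterated* version, each is applied to its own previous output, starting from $\{g_T\}$, so all sets are finite. In either version, let $\underline V_k$, $\widetilde V_k$ and $\overline V_k$ be the suprema of $\langle b,\alpha\rangle_y$ over the three resulting sets.

Write $G\preceq H$ if each member of $G$ lies pointwise below some member of $H$. By monotonicity of the integral, all three updates preserve $\preceq$, and

$$L_kG\preceq N_kG\preceq U_kG,\qquad \Gamma_k\preceq U_k\Gamma_{k+1}, \tag{10}$$

where the last relation uses (6). Together with (5), this gives $\underline V_k\le\widetilde V_k\le\overline V_k$ and $V_k\le\overline V_k$. The conclusion is immediate in the one-step version and follows by backward induction in the iterated version.

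Next, suppose that $\langle b,\alpha\rangle_y\le V_{k+1}(b,y)$ for all $(b,y)$. Then (3) and (4) give $\langle b,P\alpha\rangle_y\le C_k(b,y)\le V_k(b,y)$. Also $\langle b,g_k\rangle_y\le V_k(b,y)$. Hence $\underline V_k\le V_k$ in both versions, and we have proved the following.

**Proposition 1.** *In both versions and for every $k<T$,*

$$\underline V_k\le\widetilde V_k\le\overline V_k,\qquad \underline V_k\le V_k\le\overline V_k.$$

## V. Example: An Uncountable Set of α-Functions

The statement in [10] also says that $\Gamma_k$ is uncountable for $k<T-1$. The argument there counts the selections $y'\mapsto\alpha^{*(y')}$ without identifying those that give the same function. With repetitions counted, our family is also uncountable, since it is indexed by all beliefs.

As a count of distinct functions, the assertion does not hold for every model: if all rewards vanish, then $\Gamma_k=\{0\}$. A correct form is the following.

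**Proposition 2.** *If $V_k(\cdot,y)$ is finite and strictly convex on a nondegenerate segment of beliefs for some $y$, then every set $\Gamma_k$ satisfying (5) is uncountable. For each $T\ge2$ there is a model with bounded rewards in which this happens for all $k<T-1$.*

The model has $\mathcal X=(-1,1)$, $\mathcal Y=(0,1)$ and

$$p(x',y'|x,y)=2y'\,\mathbf 1\{x>0,\,x'>0\}+2(1-y')\,\mathbf 1\{x\le0,\,x'\le0\}.$$

Its rewards are $g_{T-1}=\mathbf 1\{x>0\}$, $g_T=\mathbf 1\{x\le0\}$, and $g_k=0$ for $k<T-1$. Thus the observer collects evidence about a hidden sign and guesses it at time $T-1$. The verification is in the Appendix.

## VI. Conclusion

For finite-horizon OSPO with a transition density and nonnegative rewards, the α-function representation and its recursion follow from one inequality between two beliefs. The maximizer at the next step is the function already attached to the updated belief, so it never has to be selected from an infinite set.

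## VII. Appendix

### VII-A Proof for Theorem 1

Define $c_k^b$ and $a_k^b$ by (8) and (9). Let $\Gamma_T=\{g_T\}$, and let $\Gamma_k=\{g_k\}\cup\{c_k^b:b\text{ a belief}\}$ for $k<T$. Since $a_T^b=g_T$ for every $b$, we have $\Gamma_{T-1}=\{g_{T-1},Pg_T\}$.

*The integrals are defined.* Suppose $b$ depends on a Euclidean parameter $u$, with $b(x)$ Borel in $(u,x)$. Then $a_k^b(x,y)$ is Borel in $(u,x,y)$. This is clear for $k=T$. If it holds at $k+1$ for all such families, apply it to $b'$, which by (1) is such a family with parameter $(u,y,y')$. The integrand in (8) is then Borel, so $c_k^b$ is Borel by Tonelli's theorem, and so is $a_k^b$ by (9).

*The inequality.* We claim that for all beliefs $b,\beta$ and all $y$,

$$\langle b,a_k^\beta\rangle_y\le V_k(b,y),\quad\text{with equality if }\beta=b. \tag{11}$$

For $k=T$, both sides equal $\langle b,g_T\rangle_y$. Assume (11) at $k+1$. Its equality case shows that the integrand in (4) is Borel. Fix $b,\beta,y$, and apply (3) to the function $(x',y')\mapsto a_{k+1}^{\beta'}(x',y')$:

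$$\langle b,c_k^\beta\rangle_y=\int_{\mathcal Y}\langle b',a_{k+1}^{\beta'}\rangle_{y'}\,q(y'|b,y)\,dy'\;\le\;\int_{\mathcal Y}V_{k+1}(b',y')\,q(y'|b,y)\,dy'=C_k(b,y). \tag{12}$$

Equality holds if $\beta=b$, because then $\beta'=b'$. The maximum of $\langle b,\alpha\rangle_y$ over $\Gamma_k$ is therefore $\max\{\langle b,g_k\rangle_y,C_k(b,y)\}=V_k(b,y)$, and it is attained by whichever of $g_k$ and $c_k^b$ is chosen in (9). This proves (5). It also proves (11) at $k$, since $a_k^\beta(\cdot,y)$ is either $g_k(\cdot,y)$ or $c_k^\beta(\cdot,y)$.

*The recursion.* Let $\alpha^{*(y')}$ be the member of $\Gamma_{k+1}$ chosen by (9) at $(b',y')$, or $g_T$ if $k+1=T$. Then $\alpha^{*(y')}(x',y')=a_{k+1}^{b'}(x',y')$, so (8) is (6). We have just shown that this member maximizes $\langle b',\alpha\rangle_{y'}$ over $\Gamma_{k+1}$. By (2), it satisfies (7).

Finally, consider the sets produced by any other Borel choice of maximizers, and assume (5) for them at $k+1$. The function selected for $(\beta,y,y')$ satisfies $\langle b',\alpha^{*(y')}\rangle_{y'}\le V_{k+1}(b',y')$. By (2) and (7), equality holds when $\beta=b$ and $0<q(y'|b,y)<\infty$. Hence (12) and its equality case hold with this function in place of $a_{k+1}^{\beta'}$, and (5) follows at $k$. ∎

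### VII-B Proof for Proposition 2

On the segment, each $\alpha\in\Gamma_k$ defines an affine minorant of $V_k(\cdot,y)$. An affine minorant touches a strictly convex function at no more than one point. By (5), every point of the segment is touched, so $\Gamma_k$ is uncountable.

In the model of Section V, put $w=\int_0^1b(x)\,dx$. The next observation $t\in(0,1)$ has density $q=2wt+2(1-w)(1-t)>0$, and the updated value of $w$ is $w'=2wt/q$. By (4), we have $V_k(b,y)=v_k(w)$, where

$$v_{T-1}(w)=\max\{w,1-w\},\qquad v_k(w)=\int_0^1q\,v_{k+1}(w')\,dt\quad(k<T-1).$$

Splitting the integral at $t=1-w$ gives

$$v_{T-2}(w)=\int_0^1\max\{2wt,\;2(1-w)(1-t)\}\,dt=1-w+w^2,$$

which is strictly convex.

Suppose $v_{k+1}$ is strictly convex, and let $w=\lambda w_1+(1-\lambda)w_2$ with $w_1\ne w_2$ and $0<\lambda<1$. For each $t$, the corresponding quantities satisfy

$$q=\lambda q_1+(1-\lambda)q_2,\qquad qw'=\lambda q_1w_1'+(1-\lambda)q_2w_2',\qquad w_1'\ne w_2'.$$

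Hence $q\,v_{k+1}(w')<\lambda q_1v_{k+1}(w_1')+(1-\lambda)q_2v_{k+1}(w_2')$. Integrating in $t$ shows that $v_k$ is strictly convex. So for every $k<T-1$, the function $V_k(\cdot,y)$ is bounded and strictly convex on the segment joining the uniform densities on $(-1,0)$ and $(0,1)$. ∎
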